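# Reduced Functions at Twice the Speed of the State Iteration for Nonsmooth State Equations

Claude

*Autonomous unpublished manuscript*

**Abstract** When a smooth state equation is solved by a contractive fixed point iteration, a simultaneous adjoint iteration yields an estimate of the reduced function that converges twice as fast. This result of Griewank and Faure fails if a kink passes through the solution. We recover their convergence factor for piecewise smooth and for Lipschitz subanalytic problems, assuming contractivity for all Jacobians that meet at the solution. The state iteration is unchanged. Derivatives are evaluated at points displaced in a generic direction, at the asymptotic price of one extra function evaluation per step.

In both classes the result for the reduced function holds at every parameter value. For piecewise smooth problems whose pieces have Lipschitz Hessians, one-sided directional derivatives converge at the doubled rate as well. For subanalytic problems the rates known for first and second derivatives in the smooth case hold at almost every parameter value.

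If only semismoothness of order $p>1$ is assumed, a different recurrence gains the factor $2p/(p+1)$ over a prescribed number of steps. No deterministic method that uses a bounded number of function values and Jacobian-vector products per step can guarantee more, uniformly in the dimension.

**Keywords.** fixed point iteration, piggyback differentiation, adjoint correction, piecewise smooth, subanalytic, semismooth, R-linear convergence.

## 1 Introduction

We are concerned with a state equation and a scalar response

$$F(z,x)=0,\qquad y=f(z,x),\qquad H\equiv(F,f):Z\times X\to\mathbb R^l\times\mathbb R ,$$

where $Z\subset\mathbb R^l$ and $X\subset\mathbb R^n$ are open balls and $H$ is Lipschitz. Several responses may be combined into one by a weight vector. We suppose that for each $x\in X$ there is exactly one solution $z_*=z_*(x)$ in $Z$, and that it depends continuously on $x$. The quantities of interest are the reduced function $\varphi(x)=f(z_*(x),x)$ and its derivatives. Jacobians are too large to be formed, but they can be multiplied by vectors from either side. The state is computed by a given iteration

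$$z_{k+1}=z_k-P_kw_k,\qquad w_k=F(z_k,x). \tag{1}$$

We write $a_k=\tilde O(\theta^k)$ if $\limsup\|a_k\|^{1/k}\le\theta$. Let $\rho_*=\limsup\|z_k-z_*\|^{1/k}$, and let $\rho_0\ge\rho_*$ be the limiting contraction factor, defined in Section 2. For smooth $H$, Griewank and Faure [GF02] accompany (1) with

$$\bar w_{k+1}=\bar w_k-\big(\bar w_kF_z(z_k,x)+f_z(z_k,x)\big)P_k,\qquad \sigma_k=f(z_k,x)+\bar w_kw_k , \tag{2}$$

and with two similar recurrences for a direction $\dot x$. They obtain estimates $\dot y_k$ and $\dot\sigma_k$ of $\dot y_*=\varphi'\dot x$, an estimate $\bar x_k$ of $\bar x_*=\varphi'$, and an estimate $\dot{\bar x}_k$ of $\dot{\bar x}_*=\varphi''\dot x$. Their main result consists of the rates

$$\sigma_k-\varphi(x)=\tilde O(\rho_*^k\rho_0^k), \tag{3}$$

$$\dot y_k-\dot y_*=\tilde O(\rho_0^k),\qquad \bar x_k-\bar x_*=\tilde O(\rho_0^k), \tag{4}$$

$$\dot\sigma_k-\dot y_*=\tilde O(\rho_0^{2k}),\qquad \dot{\bar x}_k-\dot{\bar x}_*=\tilde O(\rho_0^k). \tag{5}$$

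Our purpose is to obtain these rates when $H$ is not differentiable at the solution.

### The Effect of a Kink

Upwinding, limiters, projections and maxima all produce kinks. Symmetry or locally constant states can hold the solution on a kink for every $x$. The consequences are visible in the scalar example

$$F(z,x)=\min\{\tfrac54(z-x),\ \tfrac32(z-x)\},\qquad f(z,x)=z,\qquad P_k=1,\qquad z_0>x .$$

Here $\varphi(x)=x$, and the error $z_k-x$ is multiplied alternately by $-1/4$ and $-1/2$. The multipliers in (2) approach the cycle $-4/7,\,-6/7$. Hence

$$\frac{|\sigma_k-\varphi(x)|}{|z_k-x|}=|1+\bar w_kF_z(z_k,x)|\to\frac27 ,$$

so the correction does not improve the rate at all. The gradient estimates $\bar w_kF_x$ approach the cycle $5/7,\,9/7$, although $\varphi'=1$. This happens for every $x$.

### Two Classes of Nonsmooth Problems

**Assumption PS: Piecewise Smoothness**
There are finitely many maps $H^i=(F^i,f^i)$ with Lipschitz first derivatives on $Z\times X$. At each point at least one of these *pieces* is *active*, meaning that its value equals that of $H$. The derivative code returns the derivatives of some active piece.

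**Assumption SA: Subanalyticity**
The graph of $H$ is a subanalytic subset of Euclidean space. The derivative code returns the true derivatives where they exist.

The first class contains the smooth problems and their compositions with abs, min and max. The second contains all semialgebraic Lipschitz maps. It thus admits curved kinks, such as those of the Euclidean norm or of the projection onto the semidefinite cone.

Under the contractivity assumption of Section 2, and for a generic displacement direction, we prove (3) in both classes at every $x$. Under PS we also obtain (4) at every $x$, and (5) if the pieces have Lipschitz Hessians, with $\dot y_*$ the one-sided derivative of $\varphi$. Under SA we obtain (4) and (5) at almost every $x$. No nondegeneracy or strict complementarity is required, and the $z_k$ may cross kinks forever.

### Earlier Work

The smooth theory goes back to [Gil92, GBC+93, Chr94]. The correction in (2) is due to Christianson [Chr98]; see also [PG00]. Polynomial factors hidden in the derivative rates were identified in [GK05].

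For nonsmooth contractions, Bolte, Pauwels and Vaiter [BPV22] showed that piggyback derivatives approach a set-valued fixed point, and that classical derivatives converge for almost all parameters. Linear rates for piecewise smooth maps are given there and in [GPS24]. Another approach uses a nondegeneracy condition under which the iteration is eventually smooth; see for example [MO24]. These results concern derivatives at the rate of the state iteration. We know of no earlier estimate that doubles this rate at a kink in either of our classes.

One can also freeze a Jacobian at $z_k$ and solve the adjoint equation afterwards. This amounts to an inexact semismooth Newton step [QS93]. However, squaring the error in this way takes about $k$ further sequential steps, during which (1) would have done the same.

### Preview of Contents

Section 2 contains the contractivity assumption and a lemma on linear recurrences. In Section 3 we allow the derivative recurrences to run on substituted data and determine how accurate these must be. Sections 4 and 5 construct such data under PS and SA, respectively. Section 6 gives the sharp rate under semismoothness alone, and Section 7 concludes.

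## 2 Nonsmooth Contractions and Linear Recurrences

Fix $x$ and put $\zeta_*=(z_*,x)$ and $e_k=z_k-z_*$. A *limiting Jacobian* is a limit of Jacobians $F_z(z,x)$ along points of differentiability $z\to z_*$. Under SA let $\mathcal V$ be the set of limiting Jacobians. Under PS let $\mathcal V$ consist of the matrices $F^i_z(\zeta_*)$ of the pieces active at $\zeta_*$; these include all limiting Jacobians [Sch12, Chapter 4].

**Assumption CP: Contractive Preconditioning**
In some induced norm, $\|I-P_kV\|\le\rho<1$ for all $k$ and all $V\in\mathcal V$.

We put

$$\rho_0=\limsup_k\max_{V\in\mathcal V}\|I-P_kV\| .$$

For smooth $F$ these are the assumption and the factor of [GF02]. Row vectors carry the dual norm.

By CP all $V\in\mathcal V$ and all $P_k$ are nonsingular, and $\|P_k\|\le2\|V^{-1}\|$. The mean value theorem for Lipschitz maps and the upper semicontinuity of the generalized Jacobian [Cla83, Section 2.6] give $F(z,x)=V(z-z_*)$, with a matrix $V$ whose distance from the convex hull of $\mathcal V$ tends to zero as $z\to z_*$.

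We assume from now on that $z_0$ is sufficiently close to $z_*$. Then $\|e_k\|\le\rho'\|e_{k-1}\|$ for some $\rho'<1$, and $\rho_*\le\rho_0$. Since $e_{k-1}=e_k+P_{k-1}w_{k-1}$, we also have

$$\|e_k\|\le C\|w_{k-1}\|,\qquad w_k=\tilde O(\rho_*^k). \tag{6}$$

Accurate derivative residuals will be computed only at certain *refresh steps*. These are either all nonnegative integers or all squares. We denote by $j=j(k)$ the last refresh step not exceeding $k$, so that $k-j\le2\sqrt k$. In between, residuals are updated with a rough Jacobian $B_k$, in the manner of defect correction [Ste78]. If all steps are refresh steps, $B_k$ drops out and the conditions on it are void.

**Lemma 1 (Perturbed Linear Recurrences)**
*Let CP hold, let $A\in\mathcal V$ and $Au_*+b=0$. Suppose that $A_j-A$ and $b_j-b$ are $\tilde O(\rho_0^j)$ along the refresh steps, and that $B_k-A=\tilde O(\vartheta^k)$ for some $\vartheta<1$. Then every solution of*

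$$u_{k+1}=u_k-P_k\big[A_ju_j+b_j+B_k(u_k-u_j)\big],\qquad j=j(k),$$

*satisfies $u_k-u_*=\tilde O(\rho_0^k)$. The same holds for row vectors, with all matrices acting from the right.*

**Proof** With $h_k=u_k-u_*$ and $r_j=A_ju_*+b_j=\tilde O(\rho_0^j)$ we have

$$h_{k+1}=(I-P_kA)h_k-P_k\big[(A_j-A)h_j+(B_k-A)(h_k-h_j)+r_j\big].$$

Fix $\theta\in(\rho_0,1)$ and let $\mu_k=\max_{i\le k}\theta^{-i}\|h_i\|$. For large $k$ it follows that $\mu_{k+1}\le(1+\alpha_k)\mu_k+\beta_k$, where

$$\alpha_k=C\theta^{-2\sqrt k}\big(\|A_j-A\|+\|B_k-A\|\big),\qquad \beta_k=C\theta^{-k}\|r_j\| .$$

As $j/k\to1$, both sequences decay geometrically. Thus $\mu_k$ is bounded, and we may let $\theta\downarrow\rho_0$. For row vectors the same argument applies in the norm $\|hA\|$, because $h(I-AP_k)A=hA(I-P_kA)$. ∎

## 3 Derivative Recurrences with Substituted Data

Primes denote derivatives with respect to $(z,x)$. At each refresh step we replace the value and the derivatives of $H$ by *data*

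$$H_j=(F_j,f_j),\qquad H_j'=(F_j',f_j'),\qquad H_j''=(F_j'',f_j'').$$

They are attached to a point $\zeta_j\in\mathbb R^{l+n}$ whose parameter component is $x+\Delta_j$. Table 1 shows the resulting scheme.

**Table 1: Piggyback Iteration with Substituted Data**

$$
\begin{array}{l}
\text{fix } x,\dot x\text{ and initialize } z_0,\dot z_0,\bar w_0,\dot{\bar w}_0\\
\text{for } k=0,1,2,\dots,\text{ with } j=j(k)\\
\quad\text{if } k=j\\
\qquad v_j=(\dot z_j,\dot x),\qquad (\dot w_j,\dot y_j)=H_j'v_j\\
\qquad (\bar z_j,\bar x_j)=\bar w_jF_j'+f_j'\\
\qquad (\dot{\bar z}_j,\dot{\bar x}_j)=\dot{\bar w}_jF_j'+\bar w_jF_j''v_j+f_j''v_j\\
\qquad \sigma_j=f_j+\bar w_jF_j-\bar x_j\Delta_j\\
\qquad \dot\sigma_j=\dot y_j+\bar w_j\dot w_j+\dot{\bar w}_jF_j-\dot{\bar x}_j\Delta_j\\
\quad z_{k+1}=z_k-P_kF(z_k,x)\\
\quad \dot z_{k+1}=\dot z_k-P_k[\dot w_j+B_k(\dot z_k-\dot z_j)]\\
\quad \bar w_{k+1}=\bar w_k-[\bar z_j+(\bar w_k-\bar w_j)B_k]P_k\\
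\quad \dot{\bar w}_{k+1}=\dot{\bar w}_k-[\dot{\bar z}_j+(\dot{\bar w}_k-\dot{\bar w}_j)B_k]P_k
\end{array}
$$

Between refresh steps the five estimates keep their last values. Since $j(k)/k\to1$, this does not affect their convergence factors. If every step is a refresh step and the data are taken at $(z_k,x)$, the scheme is the second order adjoint iteration of [GF02].

The dotted quantities may be omitted if only $\sigma_k$ is wanted. Our constructions may leave finitely many data undefined, for instance at points outside the domain. Such data are set to zero.

We compare the data with a smooth system $H^\circ=(F^\circ,f^\circ)$, defined near $\zeta_*$ and unknown to the algorithm. We require

$$H^\circ(\zeta_*)=H(\zeta_*),\qquad A\equiv F^\circ_z(\zeta_*)\in\mathcal V . \tag{7}$$

Let $\varphi^\circ$ be its reduced function. Define $v_*=(\dot z_*,\dot x)$ by $(F^\circ)'(\zeta_*)v_*=0$. Let $E_j,E_j',E_j''$ be the differences between the data and $H^\circ,(H^\circ)',(H^\circ)''$ at $\zeta_j$.

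**Proposition 1 (Rates for Substituted Data)**
*Let CP and (7) hold, with $\zeta_j-\zeta_*=\tilde O(\rho_*^j)$ and $B_k-A=\tilde O(\vartheta^k)$ for some $\vartheta<1$.*

*(a) If $H^\circ$ has Lipschitz first derivatives and*

$$E_j=\tilde O(\rho_*^{2j}),\qquad E_j'=\tilde O(\rho_*^j), \tag{8}$$

*then (3) and (4) hold with $\bar x_*=(\varphi^\circ)'(x)$ and $\dot y_*=\bar x_*\dot x$.*

*(b) If in addition $H^\circ$ has Lipschitz second derivatives and*

$$E_j'v_*=\tilde O(\rho_*^{2j}),\qquad E_j''v_*=\tilde O(\rho_*^j),\qquad E_j''=\tilde O(1), \tag{9}$$

*then (5) holds with $\dot{\bar x}_*=(\varphi^\circ)''(x)\dot x$.*

**Proof** (a) We have $H_j'=(H^\circ)'(\zeta_*)+\tilde O(\rho_*^j)$. By Lemma 1, both $\dot z_k-\dot z_*$ and $\bar w_k-\bar w_*$ are $\tilde O(\rho_0^k)$, where $\bar w_*=-f_z^\circ(\zeta_*)A^{-1}$. This gives (4).

The Lagrangian $f^\circ+\bar w_*F^\circ$ has value $\varphi(x)$ and gradient $(0,\bar x_*)$ at $\zeta_*$. Expanding it there and using (8), we find

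$$\sigma_j-\varphi(x)=(\bar w_j-\bar w_*)F^\circ(\zeta_j)-(\bar x_j-\bar x_*)\Delta_j+\tilde O(\rho_*^{2j}).$$

This gives (3).

(b) Writing $v_j=v_*+(v_j-v_*)$, we obtain from (8) and (9)

$$E_j'v_j=\tilde O(\rho_*^j\rho_0^j),\qquad E_j''v_j=\tilde O(\rho_0^j).$$

Hence $H_j''v_j=(H^\circ)''(\zeta_*)v_*+\tilde O(\rho_0^j)$. By Lemma 1, $\dot{\bar w}_k$ converges with factor at most $\rho_0$ to the solution $\dot{\bar w}_*$ of the differentiated adjoint equation of $H^\circ$. The assertion on $\dot{\bar x}_k$ follows.

Now consider, with $v=(\dot z,\dot x)$, the function

$$\Lambda(\zeta,\dot z,\bar w,\dot{\bar w})=(f^\circ)'(\zeta)v+\bar w(F^\circ)'(\zeta)v+\dot{\bar w}F^\circ(\zeta).$$

Its gradient is locally Lipschitz. At the limit point its value is $\dot y_*$ and its $x$-derivative is $\dot{\bar x}_*$. Its derivatives with respect to $z,\dot z,\bar w,\dot{\bar w}$ are the second order adjoint, adjoint, tangent and state residuals, which all vanish there. Therefore

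$$\dot\sigma_j=\Lambda(\zeta_j,\dot z_j,\bar w_j,\dot{\bar w}_j)-\dot{\bar x}_j\Delta_j+\tilde O(\rho_*^j\rho_0^j)=\dot y_*+\tilde O(\rho_0^{2j}).\qquad∎$$

The second derivative data need not converge, or even stay bounded, except along $v_*$. This freedom is needed in Section 5.

## 4 Piecewise Smooth State Equations

We displace the evaluation point by an amount that is much larger than the state error but has the same convergence factor. The displacement follows the current tangent, and a fixed vector $d\in\mathbb R^{l+n}$ breaks any remaining ties. The selection of a piece by an ordered list of directions is borrowed from lexicographic differentiation [Nes05, KB15] and piecewise linearization [Gri13]. Here neither the base point nor the leading direction is known exactly.

Every step is a refresh step. For $k\ge1$ put

$$t_k=\frac{k^2\|w_{k-1}\|+e^{-k^2}}{1+\|v_k\|},\qquad \zeta_k=(z_k,x)+t_k\Big(v_k+\frac dk\Big). \tag{10}$$

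The data are the value and the derivatives returned at $\zeta_k$. Compared with [GF02], each step needs one more evaluation of $F$. The evaluations at $(z_k,x)$ and $\zeta_k$ can run simultaneously.

**Theorem 1 (Doubled Rates under Piecewise Smoothness)**
*Let PS hold, let $x$ be any parameter at which CP holds, and let $\dot x$ be arbitrary. For all $d$ outside a finite union of proper subspaces, Table 1 with (10) has the following properties.*

*(a) The rates (3) and (4) hold for some vector $\bar x_*$, with $\dot y_*=\bar x_*\dot x$ equal to the one-sided derivative $\varphi'(x;\dot x)$.*

*(b) If the pieces have Lipschitz second derivatives, then (5) holds for some vector $\dot{\bar x}_*$.*

*(c) If $\dot x$ lies outside a finite union of hyperplanes, then $\bar x_*$ is a limit of gradients of $\varphi$ at points tending to $x$, and hence a Clarke subgradient.*

*(d) If $x$ lies in a certain open dense subset of $X$, then $\bar x_*=\varphi'(x)$ for every $\dot x$, and in case (b) also $\dot{\bar x}_*=\varphi''(x)\dot x$.*

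**Proof** Let $\mathcal I$ index the pieces active at $\zeta_*$, and put $J^i=(H^i)'(\zeta_*)$. By continuity no other piece is active near $\zeta_*$. We use the standard expansion [Sch12, Section 4.1]

$$H(\zeta_*+h)=H(\zeta_*)+DH(h)+o(\|h\|),$$

where the directional derivative $DH=(DF,Df)$ is a Lipschitz continuous selection of the linear maps $J^i$, $i\in\mathcal I$.

*The limiting tangent.* The map $\dot z\mapsto\dot z-P_kDF(\dot z,\dot x)$ is continuous and piecewise affine, with slopes of norm at most $\rho$. It is therefore a $\rho$-contraction. Its fixed point $\dot z_*$ solves $DF(\dot z_*,\dot x)=0$ and does not depend on $k$. Put $v_*=(\dot z_*,\dot x)$.

The maps $z\mapsto z-P_0F(z,x')$ are contractive near $z_*$, uniformly for $x'$ near $x$. Consequently, as $t\downarrow0$,

$$\|z_*(x+t\dot x)-z_*-t\dot z_*\|\le C\|F(\zeta_*+tv_*)\|=o(t).$$

It follows that $\varphi'(x;\dot x)=Df(v_*)$.

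*Convergence of the tangents.* By (6) and (10) we have $\zeta_k-\zeta_*=\tilde O(\rho_*^k)$. So for large $k$ the piece $i_k$ used at $\zeta_k$ belongs to $\mathcal I$, and $H_k'=J^{i_k}+\tilde O(\rho_*^k)$. If $A_k$ denotes the $z$-block of $F_k'$, then $\limsup\|I-P_kA_k\|\le\rho_0$. Hence the $\dot z_k$ are bounded, and (6) gives $e_k/t_k=O(k^{-2})$.

Thus $\zeta_k=\zeta_*+t_k(v_k+o(1))$. Expanding both sides of $H^{i_k}(\zeta_k)=H(\zeta_k)$ and dividing by $t_k$ yields

$$J^{i_k}v_k=DH(v_k)+o(1). \tag{11}$$

Therefore $\|\dot z_{k+1}-\dot z_*\|\le\rho\|\dot z_k-\dot z_*\|+o(1)$, and so $v_k\to v_*$.

The vectors $J^iv_*$ are finite in number, so (11) implies

$$J^{i_k}v_*=DH(v_*)\quad\text{for all large }k. \tag{12}$$

In particular $F_k'v_*=\tilde O(\rho_*^k)$. From

$$\dot z_{k+1}-\dot z_*=(I-P_kA_k)(\dot z_k-\dot z_*)-P_kF_k'v_*$$

we now obtain $v_k-v_*=\tilde O(\rho_0^k)$. It follows that $\zeta_k=\zeta_*+t_k(v_*+u_k/k)$ with $u_k\to d$ and $kt_k\to0$. For every $\epsilon>0$, the points $\zeta_k$ therefore lie eventually in the connected set

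$$\mathcal C_\epsilon=\{\zeta_*+t(v_*+\eta u):\ 0<\eta<\epsilon,\ \ 0<t<\epsilon\eta,\ \ \|u-d\|<\epsilon\}.$$

*The pieces active on $\mathcal C_\epsilon$.* Define the *type* of $i\in\mathcal I$ to be $J^i$ in case (a), and the pair of matrices $J^i$, $(H^i)''(\zeta_*)v_*$ in case (b). We exclude those $d$ that lie in the kernel of a nonzero difference of two corresponding matrices.

Let $E$ be the difference of two pieces of different type. With derivatives taken at $\zeta_*$, Taylor's theorem gives on $\mathcal C_\epsilon$

$$
E=\begin{cases}
t\,\big(E'v_*+O(\epsilon)\big) & \text{if } E'v_*\ne0,\\
t\eta\,\big(E'd+O(\epsilon)\big) & \text{if } E'v_*=0,\ E'\ne0,\\
\tfrac12t^2\big(E''[v_*,v_*]+O(\epsilon)\big) & \text{if } E'=0,\ E''[v_*,v_*]\ne0,\\
t^2\eta\,\big(E''[v_*,d]+O(\epsilon)\big) & \text{if } E'=0,\ E''[v_*,v_*]=0 .
\end{cases}
$$

The last two lines occur only in case (b). In each line the leading vector is nonzero. So for small $\epsilon$, pieces of different type never agree on $\mathcal C_\epsilon$.

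For each type, the set of points of $\mathcal C_\epsilon$ at which a piece of that type is active is relatively closed. These finitely many sets are disjoint and cover $\mathcal C_\epsilon$. By connectedness only one type occurs.

*Assertions (a) and (b).* Let $H^\circ$ be a piece of that type. It satisfies (7). By (12), its feasible direction is $v_*$ and $(\varphi^\circ)'(x)\dot x=\varphi'(x;\dot x)$.

For large $k$ the difference $E=H^{i_k}-H^\circ$ satisfies $E(\zeta_*)=0$ and $E'(\zeta_*)=0$, and in case (b) also $E''(\zeta_*)v_*=0$. Taylor expansion of $E$, $E'$, $E'v_*$ and $E''v_*$ about $\zeta_*$ gives (8), and in case (b) also (9). Proposition 1 now applies.

*Assertion (c).* Each piece $i\in\mathcal I$ has a reduced function $\varphi^i$ near $x$, and $\varphi$ is a continuous selection of these. Exclude the $\dot x$ on which two different gradients $(\varphi^i)'(x)$ take the same value.

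Almost everywhere, $\varphi$ and its gradient agree with those of one of the $\varphi^i$. Choose such points $x+t_\nu u_\nu$ with $t_\nu\downarrow0$ and $u_\nu\to\dot x$, and pass to a subsequence with a common index $i$. Since $\varphi$ is Lipschitz, $(\varphi^i)'(x)\dot x=\varphi'(x;\dot x)=\bar x_*\dot x$. Hence $\bar x_*=(\varphi^i)'(x)$, which is the limit of the gradients at these points.

*Assertion (d).* For each piece, the set of $x'$ for which it is active at $(z_*(x'),x')$ is closed in $X$. The complement of the boundaries of these sets is open and dense. For $x$ in this complement, $H^\circ$ remains active along the solution branch near $x$. Thus $\varphi=\varphi^\circ$ near $x$. ∎

## 5 Subanalytic State Equations

At a curved kink the Jacobian varies continuously with the direction of approach. At distance $t$ from the solution, second derivatives may be of size $1/t$. We therefore need displacements that decay more slowly than any geometric sequence. Their bias is removed by Richardson extrapolation along a ray, which the following theorem makes possible.

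**Puiseux theorem with parameters** (Pawłucki [Paw84]; see also [LR97]). *Let $U$ be a bounded open subanalytic set. Let $g$ be a bounded continuous map on $U\times[0,t_0)$ whose graph is subanalytic in the ambient Euclidean space. Then there is an integer $N\ge1$ such that, for every $u_0\in U$ outside a set of measure zero, the map $(u,s)\mapsto g(u,s^N)$, $s\ge0$, extends analytically to a neighborhood of $(u_0,0)$.*

The algorithm does not need to know $N$. Let $d$ lie in the open unit ball of $\mathbb R^l$, and let the refresh steps be the squares. At such a step $j\ge1$, let $Q$ be the largest factorial not exceeding $j^{1/5}$. Put

$$m=Q^2,\qquad \delta=e^{-j/\sqrt Q},\qquad t_i=\delta\Big(\frac im\Big)^{Q},\qquad \gamma_i=(-1)^{i-1}\binom mi\qquad(1\le i\le m).$$

With $\zeta_j=(z_j,x)$, and thus $\Delta_j=0$, the data are

$$H_j^{(a)}=\sum_{i=1}^m\gamma_i\,H^{(a)}(z_j+t_id,x),\qquad a=0,1,2. \tag{13}$$

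The rough Jacobians are

$$B_k=F_z(z_k+\epsilon_kd,x),\qquad \epsilon_k=\|w_{k-1}\|^{1/2}+2^{-k}. \tag{14}$$

An ordinary step requires one extra evaluation of $F$, and one Jacobian-vector product for each recurrence. The refresh steps up to $k$ involve at most $k^{1/2}k^{2/5}=k^{9/10}$ further evaluation points in total. The sums can be accumulated term by term, so only a fixed number of vectors is stored.

**Theorem 2 (Doubled Rates under Subanalyticity)**
*Let SA hold, and use Table 1 with (13) and (14).*

*(a) At every $x$ at which CP holds, (3) holds for almost every $d$. Only values and first derivatives with respect to $z$ are needed.*

*(b) There is a null set of pairs $(x,d)$ outside which the following is true. The function $\varphi$ is analytic near $x$, and if CP holds at $x$, then (3), (4) and (5) hold for every $\dot x$, with the derivatives of $\varphi$ as limits.*

**Proof** We prove (b) first.

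*Expansion near a ray.* Apply the Puiseux theorem, locally in $x'$, to

$$(u,x',t)\mapsto\big(z_*(x'),\ H(z_*(x')+tu,x')\big).$$

This map is subanalytic because the graph of $z_*$ is the zero set of $F$. For almost every $(x,d)$ it follows that $z_*$ and $\varphi$ are analytic near $x$, and that

$$H(z_*(x')+s^Nu,x')=(0,\varphi(x'))+s^N\Phi(s,u,x'),\qquad s\ge0, \tag{15}$$

with $\Phi$ analytic near $(0,d,x)$. The factor $s^N$ can be extracted because $H$ is Lipschitz.

Choose $s_0,\eta>0$ such that $\Phi$ and $\varphi$ extend holomorphically to a neighborhood of the complex set $|s|\le s_0$, $\|u-d\|\le\eta$, $\|x'-x\|\le\eta$. Define

$$J(x')=\Phi_u(0,d,x'),\qquad H^\circ(z,x')=(0,\varphi(x'))+J(x')\,(z-z_*(x')).$$

Differentiating (15) in $u$ gives $H_z(z_*+tu,x)=\Phi_u(t^{1/N},u,x)$ for $t>0$. So the first $l$ rows $A$ of $J(x)$ form a limiting Jacobian. Hence (7) holds, and $\varphi^\circ=\varphi$ near $x$.

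By (6), $e_k/\epsilon_k=O(\|w_{k-1}\|^{1/2})$. The same formula, with $u=d+e_k/\epsilon_k$, shows that $B_k-A=O(\epsilon_k^{1/N})$, which decays geometrically.

*Effect of the weights.* The weights satisfy $\sum\gamma_i=1$, $\sum|\gamma_i|<2^m$, and $\sum\gamma_ii^b=0$ for integers $1\le b<m$. For large $j$ the integer $N$ divides $Q$. Then

$$t_i^{a/N}=\delta^{a/N}(i/m)^{aQ/N}$$

is annihilated by the weights for all integers $1\le a<NQ$.

Let $g$ be holomorphic and bounded by $C$ on $|s|\le s_0$. Once $\delta^{1/N}\le s_0/2$, Cauchy's bound on its Taylor coefficients gives

$$\Big\|\sum_i\gamma_i\,g(t_i^{1/N})-g(0)\Big\|\le C\omega_j,\qquad \omega_j\equiv2^{m+1}(\delta/s_0^N)^Q . \tag{16}$$

Since $Q\to\infty$ and $m\le j^{2/5}$, we have

$$\omega_j=e^{-j\sqrt Q+o(j)},\qquad 2^m=e^{o(j)},\qquad 1/t_1=e^{o(j)}. \tag{17}$$

*Accuracy of the data.* For complex $h,x'$ with $\|h\|\le\eta t_1$ and $\|x'-x\|\le\eta$, put

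$$\mathcal E_j(h,x')=\sum_i\gamma_i\,t_i\,\Phi\big(t_i^{1/N},\,d+h/t_i,\,x'\big)-J(x')h .$$

Let $\Theta(z,x')=(z-z_*(x'),x')$. By (15), for real arguments,

$$\sum_i\gamma_iH(z+t_id,x')-H^\circ(z,x')=\mathcal E_j(\Theta(z,x')).$$

By (17), $\|e_j\|<\eta t_1$ for large $j$. Thus $E_j,E_j',E_j''$ are the value and the derivatives of $\mathcal E_j\circ\Theta$ at $(z_j,x)$.

Expand $\Phi$ to first order in its second argument about $d$. Apply (16) to $s^N\Phi(s,d,x')$ and to $\Phi_u(s,d,x')$. The result is

$$\|\mathcal E_j(h,x')\|\le C\big(\omega_j+2^m\|h\|^2/t_1\big).$$

Fix $\theta\in(\rho_*,1)$. For large $j$ we have $\|e_j\|\le\theta^j$ and $2\theta^j\le\eta t_1$. On the set $\|h-e_j\|\le\theta^j$, $\|x'-x\|\le\eta$, the last bound is $\tilde O(\theta^{2j})$. Cauchy's estimates lose a factor $\theta^j$ for each derivative in $h$ and only a constant for each derivative in $x'$. Letting $\theta\downarrow\rho_*$, we obtain at $(e_j,x)$, for each fixed $b\ge0$,

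$$\partial_{x}^b\mathcal E_j=\tilde O(\rho_*^{2j}),\qquad \partial_h\partial_{x}^b\mathcal E_j=\tilde O(\rho_*^j),\qquad \partial_h^2\mathcal E_j=\tilde O(1).$$

The chain rule now gives (8) and $E_j''=\tilde O(1)$. Since $\Theta'v_*=(0,\dot x)$, it also gives

$$E_j'v_*=\partial_x\mathcal E_j\,\dot x,\qquad E_j''[v_*,v]=\mathcal E_j''[(0,\dot x),\Theta'v]+\mathcal E_j'\,\Theta''[v_*,v].$$

These are $\tilde O(\rho_*^{2j})$ and $\tilde O(\rho_*^j)\|v\|$, respectively. This is (9), and (b) follows from Proposition 1.

For (a), freeze the given $x$. The map $H(\cdot,x)$ is itself Lipschitz and subanalytic, so the argument above applies to it with $n=0$. The sequences $\bar w_k$ and $\sigma_k$ are unaffected by the freezing because $\Delta_j=0$. ∎

## 6 The Sharp Rate in the Semismooth Case

Piecewise smooth and Lipschitz subanalytic maps are semismooth; for the latter see [BDL09]. It is natural to ask how much of the doubling follows from this property alone. In this section $x$ is fixed and omitted, and the following hypothesis replaces PS, SA and CP.

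**Assumption SS: Semismoothness of Order $p$**
Let $p>1$, $0<\rho<1$ and $M\ge1$. At each $z$ the derivative code returns a matrix $V(z)$ and a row vector $c(z)$ such that

$$\|F(z)-V(z)(z-z_*)\|\le M\|z-z_*\|^p,$$

$$|f(z)-f(z_*)-c(z)(z-z_*)|\le M\|z-z_*\|^p .$$

For all $k$ and $z$ we have $\|I-P_kV(z)\|\le\rho$, $\|P_k\|\le M$, $\|c(z)\|\le M$ and $\|e_k\|\le M\rho^k$.

Here $p$ denotes the exponent of the remainder, so $p=2$ corresponds to strong semismoothness.

The matrices $V(z_k)$ need not converge. However, every linearization is almost exact at $z_*$, which is also the fact behind the semismooth Newton method [QS93]. We may therefore use a different linearization in every adjoint step. For a prescribed final index $k$, start at $j_0=\lceil2k/(p+1)\rceil$ with $r_{j_0}=c(z_{j_0})$ and $\tau_{j_0}=f(z_{j_0})$. For $j_0\le j<k$ set

$$r_{j+1}=r_j\big(I-P_jV(z_j)\big),\qquad \tau_{j+1}=\tau_j+(r_j+r_{j+1})(z_{j+1}-z_j). \tag{18}$$

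To state optimality, we count *rounds*. In each round a method submits at most $q$ triples $(z,\dot z,\bar w)$, chosen on the basis of earlier rounds. For each triple it receives $F(z)$, $f(z)$, $c(z)$, $V(z)\dot z$ and $\bar wV(z)$. The estimate $\tau_k$ can be computed in $k+1$ rounds with $q=2$, by letting the adjoint products lag one round behind (1).

**Theorem 3 (Optimal Factor under Semismoothness)**

*(a) Under SS there is a constant $C$, depending only on $p$, $\rho$ and $M$, such that*

$$|\tau_k-f(z_*)|\le C\rho^{2pk/(p+1)} .$$

*(b) Given $p$ and $\rho$, there is an $M$ with the following property. Let $k,q\ge1$ and $l\ge(3q+2)k+2$. For every deterministic method that uses $k$ rounds, there is a problem on $\mathbb R^l$ satisfying SS on which its error is at least*

$$\rho^{2}\,\rho^{2pk/(p+1)} .$$

**Proof** (a) Put $D_j=\tau_j-f(z_*)-r_je_j$. Then $|D_{j_0}|\le M^{p+1}\rho^{pj_0}$. From (1) and (18),

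$$D_{j+1}-D_j=-r_jP_j\big(F(z_j)-V(z_j)e_j\big).$$

Since $\|r_j\|\le M\rho^{j-j_0}$, summation gives $|D_k|\le C\rho^{pj_0}$. Moreover $|r_ke_k|\le M^2\rho^{2k-j_0}$. Both exponents are at least $2pk/(p+1)-1$.

(b) We use a chain of directions chosen in response to the queries, following Nemirovski and Yudin [NY83]. The flattening of a function to conceal a direction is used for fixed point problems in [JR26]. Here it must be confined to a region where it is compatible with SS.

*The problems.* Put $m=\lfloor2k/(p+1)\rfloor$ and $L=2k+1-m$. Then

$$m<k<L,\qquad pm\le L\le2+\frac{2pk}{p+1}.$$

For orthonormal vectors $a_0,\dots,a_L$ and a sign $s$, define

$$S=s\,a_{k+1}a_k^T+\sum_{0\le i<L,\ i\ne k}a_{i+1}a_i^T,\qquad F(z)=z-\rho Sz-a_0 .$$

Use the Euclidean norm, $P_j=I$, $z_0=0$, and true derivatives. Then

$$z_*=\sum_{i\le k}\rho^ia_i+s\sum_{i>k}\rho^ia_i,\qquad \|e_j\|\le\frac{\rho^j}{\sqrt{1-\rho^2}} .$$

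Fix a smooth function $\chi$ that equals one near zero and is supported in $[-\frac12,\frac12]$. With $\xi=a_L^Tz$ and $u=a_m^Tz$, let

$$f(z)=\xi-g(z),\qquad g(z)=\xi\,\chi(\xi/\rho^L)\,\chi(u/\rho^m).$$

At the solution $u_*=\rho^m$. Hence $g(z_*)=0$ and $f(z_*)=s\rho^L$.

*Verification of SS.* Only $g$ is nonlinear, and its remainder vanishes outside its support. On the support,

$$|g|\le C\rho^L,\qquad |g_\xi|\le C,\qquad |g_u|\le C\rho^{L-m},$$

$$|\xi-\xi_*|\le2\rho^L,\qquad \tfrac12\rho^m\le|u-u_*|\le2\rho^m .$$

So $f'$ is bounded, and the remainder is at most $C\rho^L\le C\rho^{pm}\le2^pC\|z-z_*\|^p$. Thus SS holds with $M$ depending only on $p$ and $\rho$.

*Choice of the chain.* Fix $a_0$ in advance. After the queries of round $t$ have been submitted, choose $a_t$. If $t\ge m$, choose $a_{L-(t-m)}$ as well. For $m=0$, fix $a_L$ in advance. Each new vector is taken orthogonal to all earlier chain vectors and to all query vectors submitted so far. The assumed dimension permits this.

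A query of round $t$ is orthogonal to every chain vector not chosen before that round. Its products with $S$ and $S^T$ therefore involve only neighbors of earlier chain vectors, and these are available in time. For $t\le m$ we have $\xi=u=0$ at each query point, so $f$ and $f'$ vanish there. For $t>m$ the function $f$ is already completely determined. Thus all answers agree with the final problem.

The vectors $a_k$ and $a_{k+1}$ are chosen in round $k$ and are orthogonal to all queries. No answer depends on $s$. The method therefore returns the same number for both signs, and for one of them its error is at least $\rho^L$. ∎

For strongly semismooth problems the optimal gain in this sense is $4/3$. The problems in (b) vary with $k$, so they do not contradict Theorems 1 and 2. They show that the constants hidden in those theorems must depend on more than $p$, $\rho$ and $M$.

## 7 Summary and Conclusion

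The corrected estimate of [GF02] can lose its whole advantage at a kink, because the adjoint iteration never settles on one Jacobian. Displacing the derivative evaluations in a generic direction restores the factor $\rho_*\rho_0$ for contractive piecewise smooth and Lipschitz subanalytic problems, at every parameter value. The rates for derivatives carry over as stated in Theorems 1 and 2. The preconditioners may vary from step to step, and the memory requirement does not grow with the number of steps. Under semismoothness of order $p$ alone, the best deterministic gain that is uniform in the dimension is $2p/(p+1)$.

All results assume exact arithmetic, and Theorems 1 and 2 are asymptotic. The parameters in (13) were chosen to cover every Puiseux denominator, so their asymptotic regime may begin very late. We have not tested the schemes numerically. Whether randomization can overcome the lower bound of Theorem 3 remains open.
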